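# Softmax Attention (And Not the Choice of MLP) Makes Every Layer of a Transformer Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

The last hidden layer of a language model is determined, up to a linear map, by the function that the model computes [Roeder, Metz and Kingma ICML 2021]. Whether guarantees of this kind extend to intermediate layers was asked by [Hyvärinen, Khemakhem and Monti 2023]. The known answers either leave an error that does not vanish, or compare two networks from one parametric family.

We answer the question for softmax transformers on continuous tokens, allowing arbitrary analytic maps between the attention layers. Let a teacher satisfy an explicit condition that holds for almost all weights of a standard decoder. Let a student of the same depth compute the same function. The student may use any width, number of heads, normalization and MLP, provided that none of its heads is collapsed in the way that uniform attention is. We prove that every layer of the teacher is a fixed affine function of the same layer of the student. If the two models have the same size, then for generic teachers their attention matrices also coincide on every input. The theorem covers causal decoders with rotary position embeddings, and unmasked transformers on sets.

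## 1 Introduction

Transformers [VSP+17] underlie most current models of language and vision. Much of what we know about them comes from their intermediate layers, which are probed with linear classifiers and stitched to other networks with linear maps. Independently trained networks often look alike under such comparisons [BNB21, HCWI24]. These methods presume that an intermediate layer reflects the function that was learned, and is not an accident of how that function was implemented.

We study this presumption in the following model, which fixes the form of attention and leaves the rest of the architecture free.

**Definition 1.1 (Transformer).** Let $U\subseteq\mathbb R^{d_0}$ be nonempty, connected and open. A transformer $T$ has $L$ layers, each with a nonempty finite set of heads. On input $X=(x_1,\dots,x_n)\in U^n$, layer $\ell$ computes a hidden vector $u_i^\ell\in\mathbb R^{d_\ell}$, and each of its heads $h$ computes an output $y_{h,i}$:
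$$
u_i^\ell=\Phi_\ell(x_i,y_i^{<\ell}),\qquad
y_{h,i}=\sum_{j\in N(i)}P_h(X)_{i,j}\,V_hu_j^\ell,\qquad
P_h(X)_{i,j}\propto\exp\big((u_i^\ell)^\top A_h(j-i)\,u_j^\ell\big).
$$
Here $y_i^{<\ell}$ lists the outputs at position $i$ of all heads in earlier layers. Row $i$ of $P_h(X)$ is a probability vector supported on $N(i)$, which is $[i]$ for the causal mask and $[n]$ for the full mask. The output is $T(X)_i=\Phi_{L+1}(x_i,y_i^{<L+1})$. The maps $\Phi_\ell$ are arbitrary real analytic maps, defined for all $x\in U$ and all real vectors $y$.

The maps $\Phi_\ell$ absorb the embedding, skip connections, output projections, normalizations with a positive stabilizing constant, and GELU or SwiGLU MLPs of any size. Thus $u^\ell$ is the residual stream as attention layer $\ell$ receives it, after any normalization. The dependence of $A_h$ on $j-i$ accommodates rotary position embeddings (RoPE) [SLP+21]. For a language model we take the output to be the logits relative to a reference word, so equal outputs mean equal next-token distributions.

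**The Last Layer Is Identifiable.** Under a diversity condition, two softmax predictors with the same output distribution have last-layer representations that differ by a linear map [KMKH20, RMK21, MLWG24]. The proofs rely on the output being linear in that layer.

**The Problem of Intermediate Layers.** Hyvärinen, Khemakhem and Monti [HKM23, Section 7.2.3] ask whether earlier layers inherit the identifiability of the last one. Liu et al. [Liu+25, Appendix B] point to the same gap for language models. There is an evident obstacle: between two unrestricted nonlinear maps one may insert any analytic change of coordinates, followed by its inverse.

Prior work avoids this obstacle in two ways. Nelson et al. [NFKL26] identify intermediate layers up to an error bound that vanishes only when the rest of the network is a local isometry. Work on parameter identifiability fixes the nonlinearities, and has recently reached LLaMA-style decoders [Kon26b]. Neither approach gives an exact relation between, say, a SwiGLU teacher and a student built from unrelated token-wise maps.

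**Attention Fixes the Coordinates.** We show that in a transformer, analyticity is the only restriction that the token-wise maps need:

> *The vectors that attention reads are determined up to an affine map, however they are computed.*

**Theorem 1.2 (Main result, informal).** *Let $T$ be a regular transformer with $L$ layers. Let $T'$ be any transformer without collapsed heads that computes the same function. Then $T'$ has at least $L$ layers, and it contains every attention matrix of $T$ up to row and column scaling. If $T'$ has exactly $L$ layers, there are fixed $M_\ell,c_\ell$ such that*
$$u_i^\ell=M_\ell\,u_i'^{\,\ell}+c_\ell$$
*for every layer, every input and every position.*

Section 3.3 defines the two conditions. Regularity holds for almost all weights of a standard decoder. When the hidden vectors do not lie in a hyperplane, a head is collapsed only if $A_h\equiv0$. The full theorem also treats deeper students, and gives exact equality of attention matrices for students of the same size.

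The proof shows that the outputs of distinct heads satisfy no analytic relation, even when some of them are computed from others. To establish this, we append a small fraction of new tokens to a long context. To first order, each head then receives its own exponential kernel, as though all heads sat in a single layer. A theorem of Ax [Ax71] lets us prove that these kernels are independent, so the head outputs can be moved separately. Running teacher and student side by side, we find that equal outputs force them to share their heads.

**Roadmap.** Section 2 reviews related work, and Section 3 sets up notation. Section 4 computes the effect of perturbing a context. Section 5 proves that head outputs are independent. Section 6 derives the main theorem, and Section 7 concludes.

## 2 Related Work

**Identifiability of Representations.** Last-layer identifiability is proved in [KMKH20, RMK21], extended to unequal dimensions in [MLWG24], and made quantitative in [NMDG25]. These proofs cancel the softmax normalization by taking differences of logits. Lemma 6.2 applies that device to attention logits. Attention logits are not observed, so most of our work goes into showing that the function determines them. Compared with [NFKL26], our conclusion is exact and needs no bi-Lipschitz bound, but it is specific to transformers.

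**Identifiability of Parameters.** Fefferman [Fef94] identified the weights of generic deep sigmoidal networks. For attention, there are results on single layers [HMK25, TBT+26], on recovery from queries [BSHK26, KK26], on deep unnormalized attention [HMK25], and on deep normalized attention [Kon26a]. The closest work is that of Konda [Kon26b], who identifies LLaMA-style decoders up to a gauge group from their behavior on soft tokens, and also considers wider networks. Within that architecture, identifying parameters is a finer conclusion than ours. Our theorem needs no parametric form for the MLPs or normalizations of either model.

Brunner et al. [BLP+20] show that attention weights need not be determined by a head's output on one input. We ask what is determined by the whole function.

**Rank Collapse and Layer Collapse.** Without positions or a mask, a collapsed head has a rank-one attention matrix. This is an exact form of the degeneration studied in [DCL21]. Section 4 uses the principle that attention layers with small contributions stop interacting, which Alman and Song [AS25] call layer collapse. Their small parameter is the size of the weights, while ours is the fraction of new tokens. Appendix B also uses their perturbation bound for softmax.

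**Attention on Measures.** Treating a context as a probability measure is standard [SABP22, GLPR23]. Showing that a reachable set is large by exhibiting enough first-order directions is a classical method in control theory [SJ72].

## 3 Preliminaries

Section 3.1 collects the facts we cite. Sections 3.2 and 3.3 state our assumptions. Sections 3.4 and 3.5 define kernels and attention programs, on which the proof operates.

### 3.1 Notation and Standard Facts

We write $[n]=\{1,\dots,n\}$ and $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, with uniform probability measure $d\theta$. The torus $\mathbb T^0$ is a point. A function *depends on* a group of coordinates if its partial derivative in one of them is not identically zero.

An analytic function on a connected analytic manifold is zero if it vanishes on a nonempty open set. Hence a product of nonzero analytic functions is nonzero. Functions $f_1,\dots,f_m$ are linearly independent exactly when $\det[f_j(z_a)]\ne0$ for some points $z_1,\dots,z_m$.

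**Fact 3.1 (Special case of [Ax71, Theorem 3]).** *Let $f_1,\dots,f_m$ be analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m$ over $\mathbb R$.*

**Fact 3.2 (Weyl equidistribution).** *Let $\omega_1,\dots,\omega_p,2\pi$ be linearly independent over $\mathbb Q$, and let $f$ be continuous on $\mathbb T^p$. As $n\to\infty$, the average of $f(i\omega)$ over $n$ consecutive integers $i$ tends to $\int f\,d\theta$, uniformly in the starting point.*

### 3.2 Masks and Positions

The transformers being compared are always in the same one of two settings.

- **Decoder setting.** The mask is causal. The entries of $A_h(t)$ are linear combinations of sines and cosines in $t$, with finitely many frequencies, possibly zero. No rational combination of the frequencies of the two models equals $\pi$.
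- **Set setting.** The mask is full and every $A_h$ is constant.

The usual RoPE frequencies $10000^{-2k/d}$ are algebraic, so they qualify. The two models need not use the same frequencies.

Let $\omega\in\mathbb R^p$ be a basis of the additive group generated by all the frequencies. Then Fact 3.2 applies. The *phase* of position $i$ is $\theta_i=i\omega\in\mathbb T^p$. The matrix $A_h(j-i)$ is a trigonometric polynomial in $\theta_j-\theta_i$, and from now on we regard $A_h$ as a function on $\mathbb T^p$. In the set setting, $p=0$.

### 3.3 Collapsed Heads and Regular Transformers

**Definition 3.3 (Collapsed head).** A head $h$ in layer $\ell$ is *collapsed* if
$$(u-\tilde u)^\top A_h(t)(v-\tilde v)=0$$
for all $t$ and all vectors $u,\tilde u,v,\tilde v$ that occur as $u_i^\ell$, on any inputs and at any positions.

Let $\Pi_h$ be the orthogonal projection onto the span of all rows and columns of the matrices $A_h(t)$. A head $g$ in layer $\ell-1$ *feeds* a head $h$ in layer $\ell$ if $\Pi_h\Phi_\ell$ depends on $y_g$. This is query or key composition in the terminology of [ENO+21].

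**Definition 3.4 (Regular transformer).** A transformer is *regular* if it has three properties.

- **(R1)** For $\ell\in[L]$, the image of $\Phi_\ell$ lies in no affine hyperplane. Every $V_h$ has full row rank.
- **(R2)** Within each layer $\ell$, the functions $A_h$ are nonzero and pairwise distinct, and the ranges of the $\Pi_h$ span $\mathbb R^{d_\ell}$.
- **(R3)** Every head lies on a *chain* $h_1,\dots,h_L$. This means that $h_\ell$ is in layer $\ell$, each head feeds the next, and $\Phi_{L+1}$ depends on $y_{h_L}$.

In these conditions $x$ and $y$ are independent variables, so they can be checked without running attention.

### 3.4 Kernels

A function $s(z,w)$ on a product of two connected analytic manifolds has *finite rank* if it is a finite sum $\sum_if_i(z)g_i(w)$ with analytic $f_i,g_i$. Such kernels are closed under sums, products and partial derivatives. Define
$$\Delta s(z,\tilde z;w,\tilde w)=s(z,w)-s(\tilde z,w)-s(z,\tilde w)+s(\tilde z,\tilde w).$$

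**Definition 3.5.** Kernels $s,s'$ are *equivalent* if $\Delta s=\Delta s'$, that is, if $s'(z,w)=s(z,w)+a(z)+b(w)$ for analytic $a,b$. When points have a phase coordinate, a pair of points is *aligned* if their phases agree. A kernel is *active* if $\Delta s(z,\tilde z;w,\tilde w)\neq0$ for some aligned pairs $(z,\tilde z)$ and $(w,\tilde w)$.

### 3.5 Attention Programs

A program records the numerators and denominators of attention heads as separate coordinates. A *cache* is a compactly supported probability measure. It plays the role of the key-value cache.

**Definition 3.6 (Program).** A program starts from $\Omega_0=U\times\mathbb T^p$ and has finitely many stages. Stage $k$ adds zero or more *channels*. Such a channel $j$ has a *pattern* $s_j$, which is a finite rank kernel on $\Omega_{k-1}\times\Omega_{k-1}$, and a *value* $v_j$, which is an analytic function on $\Omega_{k-1}$. Put
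$$\kappa_j(z,w)=e^{s_j(z,w)}v_j(w).$$
The space $\Omega_k$ is obtained from $\Omega_{k-1}$ by adding a real coordinate $o_j$ for each new channel and imposing $\lambda_k>0$, where $\lambda_k$ is a given linear form in the channel coordinates so far.

For a *probe* $\xi\in\Omega_0$ and a cache $\nu$ on $\Omega_{k-1}$, set $z^0(\xi;\nu)=\xi$ and
$$
z^k(\xi;\nu)=\Big(z^{k-1}(\xi;\nu),\ \Big(\int\kappa_j\big(z^{k-1}(\xi;\nu),w\big)\,d\nu(w)\Big)_{j\text{ in stage }k}\Big).\tag{1}
$$
We require that this point always lies in $\Omega_k$. For the last stage we write $\Omega$ and $z(\xi;\nu)$, and we call points of $\Omega$ *states*.

We pull functions back to later spaces, and push caches forward to earlier ones, without comment. Each $\Omega_k$ is the product of $\Omega_0$ and a convex open set, so it is connected. The projections are open maps, so a nonzero analytic function stays nonzero when pulled back.

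On an input $X$, the states $z_1,\dots,z_n$ are computed one stage at a time by
$$z_i=z\big((x_i,\theta_i);\nu_i\big),\qquad \nu_i=\frac1{|N(i)|}\sum_{j\in N(i)}\delta_{z_j}.$$

**Definition 3.7 (Free program).** A program is *free* if every pattern is active, distinct patterns are inequivalent, and the values of the channels that share a pattern are linearly independent.

For a cache $\nu$ we abbreviate $f^\nu(\xi)=f(z(\xi;\nu))$ and $s^\nu(\xi,\eta)=s(z(\xi;\nu),z(\eta;\nu))$.

## 4 Perturbation Property

Fix a program. Section 4.1 shows that states vary continuously with the cache. Section 4.2 describes the caches that long inputs produce. Section 4.3 expands the effect of new tokens to first order.

### 4.1 Perturbation Property of States

**Lemma 4.1.** *For every compact $\mathcal K\subset U$ there is a compact $\mathcal Z\subset\Omega$ with the following properties.*

- **Part 1.** *$\mathcal Z$ contains all states of inputs with tokens in $\mathcal K$. It also contains $z(\xi;\nu)$ for all $\xi\in\mathcal K\times\mathbb T^p$ and all caches $\nu$ on $\mathcal Z$.*
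- **Part 2.** *On this range, $z(\xi;\nu)$ is jointly continuous in $\xi$ and in the weak topology on $\nu$. It is Lipschitz in $\nu$ for the total variation distance, uniformly in $\xi$.*
- **Part 3.** *For every cache $\nu$, the map $\xi\mapsto z(\xi;\nu)$ is analytic on $\Omega_0$.*

*Proof.* Let $\mathcal Z_0=\mathcal K\times\mathbb T^p$. Let $\mathcal Z_k$ be the set of all $z^k(\xi;\nu)$ with $\xi\in\mathcal Z_0$ and $\nu$ on $\mathcal Z_{k-1}$. Inductively, $\mathcal Z_k$ projects into $\mathcal Z_{k-1}$. The kernels $\kappa_j$ are bounded and Lipschitz on compact sets, so Eq. (1) passes Part 2 from stage $k-1$ to stage $k$. The caches on a compact set form a weakly compact set, so $\mathcal Z_k$ is compact. Part 1 follows stage by stage.

For Part 3, fix $z$. Since $\nu$ has compact support, the functions $\kappa_j(\cdot,w)$ with $w$ in that support extend holomorphically, with a common bound, to a common complex neighborhood of $z$. Their integral is therefore analytic, and we apply Eq. (1) inductively. ∎

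### 4.2 Reachable Caches

**Definition 4.2.** In the decoder setting, a cache is *reachable* if it is a weak limit of the measures $\frac1n\sum_i\delta_{z_i}$ along a sequence of inputs whose lengths tend to infinity and whose tokens lie in one compact subset of $U$.

In the set setting, take a finitely supported probability measure $\mu=\sum_b\mu_b\delta_{x_b}$ on $U$. Solve $z_b=z(x_b;\nu)$ and $\nu=\sum_b\mu_b\delta_{z_b}$ one stage at a time. The caches $\nu$ obtained in this way are the *reachable* ones.

Reachable caches exist in both settings, in the first by Lemma 4.1 and compactness.

**Lemma 4.3.** *Let $I$ be an infinite set of lengths. If $\nu$ is reachable and $\xi\in\Omega_0$, then $z(\xi;\nu)$ is a limit of states of inputs with lengths in $I$.*

*Proof.* Write $\xi=(x,\theta)$. In the decoder setting, take the inputs that define $\nu$. To an input of length $n$, append between $1$ and $\sqrt n$ copies of $x$. By Fact 3.2 we can choose the number of copies so that the last phase tends to $\theta$. The cache seen by the last token still tends to $\nu$, so its state tends to $z(\xi;\nu)$ by Lemma 4.1. Padding to a length in $I$ does not change this state.

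In the set setting, take inputs with lengths in $I$ whose first token is $x$ and whose other tokens are the $x_b$, with frequencies tending to $\mu_b$. The states are continuous in the frequencies. ∎

### 4.3 Perturbation Property of Contexts

A *rule* is a continuous map $\gamma:\mathbb T^p\to U$. It says which token to place at a position with a given phase. For a function $f$ on $\Omega_0$, let
$$\langle f\rangle_\gamma=\int f(\gamma(\theta),\theta)\,d\theta.$$
When $p=0$, a rule is a single token.

**Lemma 4.4.** *Let $\nu$ be reachable. There is a finite-dimensional space $S$ of analytic functions on $\Omega_0$ for which the following holds. Given rules $\gamma_1,\dots,\gamma_N$ and numbers $\tau_1,\dots,\tau_N>0$, there are reachable caches $\nu_\epsilon$, defined for small $\epsilon>0$ and supported in one compact set, with two properties.*

- **Part 1.** *For every analytic $f$ on $\Omega$,*
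$$\int f\,d\nu_\epsilon=\int f\,d\nu+\epsilon\sum_i\tau_i\langle f^\nu+\sigma_f\rangle_{\gamma_i}+O(\epsilon^2),$$
*where $\sigma_f\in S$ is determined by $f$ and $\nu$.*
- **Part 2.** *For every probe $\xi$ and every $\zeta\in\mathbb R^{d_0+p}$, we have $z(\xi+\epsilon\zeta;\nu_\epsilon)=z(\xi;\nu)+\epsilon(\zeta,\dot o)+O(\epsilon^2)$, where*
$$\dot o_j=B_{j,\xi}(\zeta,\dot o_1,\dots,\dot o_{j-1})+\sum_i\tau_i\big\langle\kappa_j^\nu(\xi,\cdot)+\sigma_{j,\xi}\big\rangle_{\gamma_i}.\tag{2}$$
*The linear form $B_{j,\xi}$ and the function $\sigma_{j,\xi}\in S$ are determined by $j,\xi,\nu$.*

*Proof.* Write $|\tau|=\sum_i\tau_i$.

**Part 1, decoder setting.** Take an input of length $n$ from the sequence defining $\nu$, and let $\nu^{(n)}$ be the empirical measure of its states. For each $i$, append a block of $\lfloor\epsilon\tau_in\rfloor$ tokens chosen by the rule $\gamma_i$. All tokens stay in one compact set. By causality the old states do not change.

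Each new token sees a cache within total variation distance $\epsilon|\tau|$ of $\nu^{(n)}$. By Lemma 4.1, a new token with probe $\eta$ has state $z(\eta;\nu^{(n)})+O(\epsilon)$. Moreover $z(\eta;\nu^{(n)})\to z(\eta;\nu)$ uniformly over these probes. Let $\nu_\epsilon$ be a weak limit point of the empirical measures of the extended inputs. Applying Fact 3.2 to each block gives
$$\int f\,d\nu_\epsilon=\frac{\int f\,d\nu+\epsilon\sum_i\tau_i\big(\langle f^\nu\rangle_{\gamma_i}+O(\epsilon)\big)}{1+\epsilon|\tau|}.$$
So we may take $S$ to be the constants and $\sigma_f=-\int f\,d\nu$.

**Part 1, set setting.** Replace $\mu$ by $(\mu+\sum_it_i\delta_{\gamma_i})/(1+\sum_it_i)$, and let $\nu_\epsilon$ be the cache at $t=\epsilon\tau$. The finitely many states are analytic in the tokens and in $t$ near $0$. A token of weight zero affects no other token. Hence at $t=0$ the token $\gamma_i$ has state $z(\gamma_i;\nu)$, and $\partial z_b/\partial t_i=F_b(\gamma_i)$ for an analytic map $F_b$ determined by $\mu$. Taylor's theorem gives the claim with
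$$\sigma_f=\sum_b\mu_b\,\nabla f(z_b)^\top F_b-\int f\,d\nu.$$
We take $S$ to be the span of $1$ and the coordinates of the $F_b$.

**Part 2.** We use induction over the channels. Suppose the coordinates before channel $j$ equal $z+\epsilon\dot z+O(\epsilon^2)$. Then
$$
\begin{aligned}
o_j&=\int\kappa_j(z,w)\,d\nu_\epsilon(w)+\epsilon\int\nabla_z\kappa_j(z,w)^\top\dot z\,d\nu_\epsilon(w)+O(\epsilon^2)\\
&=\int\kappa_j(z,w)\,d\nu(w)+\epsilon\sum_i\tau_i\langle\kappa_j^\nu(\xi,\cdot)+\sigma_{j,\xi}\rangle_{\gamma_i}+\epsilon\int\nabla_z\kappa_j(z,w)^\top\dot z\,d\nu(w)+O(\epsilon^2).
\end{aligned}
$$
The first step is Taylor's theorem, applied uniformly over a compact set of $w$. The second applies Part 1 to both integrals. The last integral defines $B_{j,\xi}$. ∎

In Eq. (2), the order of the channels enters only through a triangular change of variables and an error in a fixed finite-dimensional space.

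## 5 Independence Property

Section 5.1 proves that exponentials of inequivalent kernels are independent. Section 5.2 uses this to choose probes. Section 5.3 deduces that the states of a free program satisfy no analytic relation.

### 5.1 Independence of Exponential Kernels

The elimination step in the next proof is classical in differential algebra; see [Kol68].

**Lemma 5.1.** *Suppose that*

- *$s_1,\dots,s_m$ are pairwise inequivalent finite rank kernels, and*
- *$r_1,\dots,r_m$ are finite rank kernels with $\sum_ir_ie^{s_i}=0$.*

*Then every $r_i$ is zero.*

*Proof.* By analytic continuation we may assume that both variables range over balls. Suppose the claim fails, and take a relation with the fewest nonzero terms. It has at least two, say $r_1,r_2\neq0$.

Let $\partial$ be any partial derivative. Multiply the differentiated relation by $r_1$, and subtract $\partial r_1+r_1\partial s_1$ times the original. This removes the first term:
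$$\sum_{i\ge2}\big[r_1(\partial r_i+r_i\partial s_i)-r_i(\partial r_1+r_1\partial s_1)\big]e^{s_i}=0.$$
The brackets have finite rank, so they vanish by minimality. Thus $r_2e^{s_2}/(r_1e^{s_1})$ has zero gradient wherever $r_1\ne0$. With $s=s_2-s_1$, we obtain $r_2e^s=c\,r_1$ for a constant $c$, first on a small ball and then everywhere.

Write $r_1,r_2,s$ using one list $g_1(w),\dots,g_q(w)$ of functions of the second variable. The field $\mathbb F=\mathbb R(g_1,\dots,g_q)$ has transcendence degree at most $q$. Choose a ball $B$ such that $r_2(z,\cdot)\ne0$ for every $z\in B$. For these $z$, both $s(z,\cdot)$ and $e^{s(z,\cdot)}$ belong to $\mathbb F$. By Fact 3.1, the functions $s(z,\cdot)$ with $z\in B$, taken modulo constants, span a $\mathbb Q$-vector space of dimension at most $q$. That space is countable.

For fixed $w,\tilde w$, the continuous function $z\mapsto s(z,w)-s(z,\tilde w)$ therefore takes countably many values on $B$, so it is constant there. Hence $\Delta s$ vanishes on an open set, and so everywhere. This makes $s_1$ and $s_2$ equivalent, a contradiction. ∎

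### 5.2 Choosing a Probe

Let $\mathcal P$ be the space of functions on $\Omega_0$ that are functions of the phase alone.

**Lemma 5.2.** *Let $\mathcal X$ be a connected analytic manifold. For $j\in[m]$, let $k_j(\chi,\eta)=e^{s_j(\chi,\eta)}v_j(\eta)$ on $\mathcal X\times\Omega_0$, with $s_j$ of finite rank and $v_j$ analytic. Suppose that*

- *any two exponents $s_j$ are equal or inequivalent,*
- *the $v_j$ that share an exponent are linearly independent, and*
- *each $\Delta s_j(\chi,\tilde\chi;\eta,\tilde\eta)$ is nonzero at some point where $(\eta,\tilde\eta)$ is aligned.*

*Then for every finite-dimensional space $S$ of analytic functions on $\Omega_0$, there is a $\chi$ such that $k_1(\chi,\cdot),\dots,k_m(\chi,\cdot)$ are linearly independent modulo $S+\mathcal P$.*

*Proof.* Fix $x_0\in U$. For a function $f$ of $\eta=(x,\theta)$, let $f^0(x,\theta)=f(x_0,\theta)$. The linear map $f\mapsto f-f^0$ has kernel $\mathcal P$. Let $g_1,\dots,g_q$ be a basis of the image of $S$.

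Suppose no $\chi$ works. For each $\eta$, consider the vector with entries $(k_j-k_j^0)(\cdot,\eta)$ and $g_i(\eta)$, viewed as analytic functions of $\chi$. Any $m+q$ of these vectors have determinant identically zero. So they span a proper subspace over the field of fractions of the analytic functions on $\mathcal X$. Clearing denominators, we find analytic $J_j(\chi),c_i(\chi)$, not all zero, with
$$\sum_jJ_j\,(k_j-k_j^0)+\sum_ic_i\,g_i=0.\tag{3}$$
The $g_i$ are independent, so some $J_j$ is nonzero. For each exponent $s$, put $r_s=\sum_{j:s_j=s}J_jv_j$. By the second hypothesis, some $r_s$ is nonzero.

Differentiate Eq. (3) in any coordinate of $x$. This removes the terms $k_j^0$ and leaves
$$\sum_s(\partial r_s+r_s\partial s)\,e^s+\Big(\sum_ic_i\,\partial g_i\Big)e^0=0.$$
No exponent $s$ is equivalent to $0$, so Lemma 5.1 gives $\partial(r_se^s)=0$ for every $s$. Since $U$ is connected, $r_se^s=r_s^0e^{s^0}$.

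Now $\Delta s^0$ vanishes whenever $(\eta,\tilde\eta)$ is aligned. By the third hypothesis, $s$ and $s^0$ are inequivalent. A second use of Lemma 5.1 gives $r_s=0$ for every $s$, a contradiction. ∎

### 5.3 Independence of Channels

**Theorem 5.3.** *Consider a free program and an infinite set $I$ of lengths. If an analytic function on $\Omega$ vanishes at every state of every input with length in $I$, then it is identically zero.*

*Proof.* Let $\widehat\Omega_k$ be the connected manifold of aligned pairs in $\Omega_k$. A point of $(\widehat\Omega_k)^r$ is *attained* if its $2r$ states all have the form $z^k(\xi;\nu)$ for one reachable cache $\nu$. We prove the following by induction on $k$.

> $(\mathrm H_k)$ For every $r$, no nonzero analytic function on $(\widehat\Omega_k)^r$ vanishes at all attained points.

The theorem follows from the last of these statements and Lemma 4.3. Statement $(\mathrm H_0)$ holds because every point is attained. Assume $(\mathrm H_{k-1})$, and consider the $m$ channels in stages $1,\dots,k$. Their patterns and values are all defined on $\Omega_{k-1}$.

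**Step 1: choosing the cache.** Each requirement of Definition 3.7 says that some analytic function of finitely many states is nonzero:

- for activity, $\Delta s$ on two aligned pairs;
- for inequivalence, $\Delta(s-s')$ on four states;
- for independence of values, a determinant.

Give each function its own variables, regarding a single state as the first member of an aligned pair. Their product is a nonzero analytic function on a power of $\widehat\Omega_{k-1}$. By $(\mathrm H_{k-1})$ it is nonzero at an attained point. Let $\nu$ be the cache of that point. Then the patterns $s_j^\nu$ and values $v_j^\nu$ satisfy all three requirements on $\Omega_0$. Let $S$ be the space that Lemma 4.4 provides for $\nu$.

**Step 2: choosing the probes.** Take $\mathcal X=\widehat\Omega_0$, with points $\chi=(\xi,\tilde\xi)$. Consider the $2m$ kernels $\kappa_j^\nu(\xi,\eta)$ and $\kappa_j^\nu(\tilde\xi,\eta)$.

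To apply Lemma 5.2, it remains to check that an exponent using $\xi$ is inequivalent to every exponent using $\tilde\xi$. By activity, there is an aligned pair $(\xi_1,\xi_2)$ on which the first exponent has a nonzero double difference. Take double differences at $\chi_1=(\xi_1,\xi_1)$ and $\chi_2=(\xi_2,\xi_1)$. The first exponent gives a nonzero value and the second gives zero.

Fix $r$. Apply Lemma 5.2 a total of $r$ times, each time adding the functions already obtained to the finite-dimensional space. This produces $r$ aligned pairs of probes such that the $N=2rm$ functions $\kappa_j^\nu(\xi,\cdot)$ are independent modulo $S+\mathcal P$. Hence the $N$ functions $\kappa_j^\nu(\xi,\cdot)+\sigma_{j,\xi}$ are independent modulo $\mathcal P$. Collect them into a map $\varphi:\Omega_0\to\mathbb R^N$.

**Step 3: choosing the rules.** We claim that the vectors $\langle\varphi\rangle_\gamma$ span $\mathbb R^N$. Suppose $\langle c^\top\varphi\rangle_\gamma=0$ for every rule. Take $\gamma(\theta)=x+\delta\beta(\theta)$ with $\beta$ continuous, and differentiate at $\delta=0$:
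$$\int\nabla_x(c^\top\varphi)(x,\theta)^\top\beta(\theta)\,d\theta=0.$$
This holds for all $x$ and $\beta$, so $c^\top\varphi\in\mathcal P$, and thus $c=0$. Choose rules $\gamma_1,\dots,\gamma_N$ whose vectors form a basis.

**Step 4: an open set of directions.** Let $Z\in(\widehat\Omega_k)^r$ be the point attained by our probes and $\nu$. Move the probes in a direction $\zeta$ tangent to $(\widehat\Omega_0)^r$, and replace $\nu$ by $\nu_\epsilon$. By Lemma 4.4 we obtain attained points $Z+\epsilon\dot Z+O(\epsilon^2)$.

Eq. (2) is triangular and the vectors $\langle\varphi\rangle_{\gamma_i}$ form a basis. Therefore $(\zeta,\tau)\mapsto\dot Z$ is a linear isomorphism onto the tangent space at $Z$. As $\zeta$ varies and $\tau$ ranges over the positive orthant, $\dot Z$ fills a nonempty open set.

Suppose a nonzero analytic $G$ vanishes at all attained points. Let $G_0$ be the lowest nonzero homogeneous term of its Taylor series at $Z$, and let $q$ be its degree. Then
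$$0=G\big(Z+\epsilon\dot Z+O(\epsilon^2)\big)=\epsilon^qG_0(\dot Z)+O(\epsilon^{q+1}).$$
So the polynomial $G_0$ vanishes on an open set, a contradiction. This proves $(\mathrm H_k)$. ∎

## 6 Identifiability Property

Section 6.1 turns attention heads into a free program. Section 6.2 compares heads with equivalent logits. Section 6.3 proves the main theorem.

### 6.1 The Connection Between Transformers and Programs

A program *represents* a head $h$ if it has a pattern $C(h)$, and linear forms $\lambda_{h,0},\lambda_{h,1},\dots$ in the channels with that pattern, such that $\lambda_{h,0}>0$ on $\Omega$ and the function
$$y_h(z)=\big(\lambda_{h,1}(z),\lambda_{h,2}(z),\dots\big)/\lambda_{h,0}(z)$$
satisfies $y_h(z_i)=y_{h,i}$ on every input.

Suppose all heads below layer $\ell$ are represented. Then the hidden vector is the analytic function $u^\ell(z)=\Phi_\ell(x,y^{<\ell}(z))$, which does not depend on the phase coordinate. A head $h$ in layer $\ell$ has the finite rank logit kernel
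$$s_h(z,w)=u^\ell(z)^\top A_h\big(\theta(w)-\theta(z)\big)\,u^\ell(w).$$
If $z,\tilde z$ have phase $0$ and $w,\tilde w$ have phase $t$, then
$$\Delta s_h(z,\tilde z;w,\tilde w)=\big(u^\ell(z)-u^\ell(\tilde z)\big)^\top A_h(t)\big(u^\ell(w)-u^\ell(\tilde w)\big).\tag{4}$$
We can reset the phase of any state without leaving $\Omega$ or changing $u^\ell$. So $s_h$ is active whenever $h$ is not collapsed.

**Lemma 6.1.** *Suppose that a free program represents all heads below the layer of $h$, and that $s_h$ is active. Then one more stage gives a free program that also represents $h$.*

*Proof.* If $s_h$ is equivalent to an existing pattern $s$, write $s_h(z,w)=s(z,w)+a(z)+b(w)$. Otherwise make $s=s_h$ a new pattern and put $a=b=0$. In both cases set $C(h)=s$.

Let $f_0=1$, and let $f_1,f_2,\dots$ be the coordinates of $V_hu^\ell$. Go through the list $e^bf_0,e^bf_1,\dots$. Whenever a function is outside the span of the current values with pattern $s$, add a channel with that value and pattern $s$. This preserves the three requirements of Definition 3.7.

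Each $e^bf_q$ is now a linear combination of values with pattern $s$. Let $\lambda_{h,q}$ be the same combination of their channels. At $z=z(\xi;\nu)$ we have
$$\lambda_{h,q}(z)=\int e^{s(z,w)+b(w)}f_q(w)\,d\nu(w)=e^{-a(z)}\int e^{s_h(z,w)}f_q(w)\,d\nu(w).$$
For $q=0$ this is positive, so the new stage may impose $\lambda_{h,0}>0$. The factor $e^{-a(z)}$ cancels in the ratios, which therefore give the output of $h$. ∎

### 6.2 Equivalent Heads Read the Same Features

**Lemma 6.2.** *Let $h,h'$ be heads, of the same or different transformers, whose hidden vectors $u,u'$ are functions on $\Omega$ as above. Suppose that*

- *the image of $u$ lies in no affine hyperplane, and*
- *$s_h$ and $s_{h'}$ are equivalent.*

*Then $\Pi_hu$ is an affine function of $u'$ on all of $\Omega$.*

*Proof.* Let $d$ be the dimension of $u$. Choose $d+1$ states at which $u$ takes affinely independent values $u_0,\dots,u_d$, and let $u'_0,\dots,u'_d$ be the values of $u'$ there. By Eq. (4), for all $a\in[d]$, all $t$ and all $w\in\Omega$,
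$$(u_a-u_0)^\top A_h(t)\big(u(w)-u_0\big)=(u'_a-u'_0)^\top A_{h'}(t)\big(u'(w)-u'_0\big).\tag{5}$$
The same holds with both matrices transposed. The vectors $u_a-u_0$ form a basis, so $A_h(t)u$ and $A_h(t)^\top u$ are affine functions of $u'$. Finitely many of their coordinates determine $\Pi_hu$ linearly. ∎

**Lemma 6.3.** *Let $T$ be regular. Then Lemma 6.1 can be applied to all its heads in layer order. Each head $h$ receives a new pattern $s_h$ and its own channels $o_{h,0},o_{h,1},\dots$, whose values are $1$ and the coordinates of $V_hu^\ell$.*

*Proof.* Assume this for the heads processed before a head $h$ in layer $\ell$. The only constraints so far are $o_{g,0}>0$, and $y_g=(o_{g,1},o_{g,2},\dots)/o_{g,0}$. Hence $(x,y)$ takes every possible value on $\Omega$. By (R1), the image of $u^\ell$ lies in no affine hyperplane.

By (R2) and Eq. (4), $s_h$ is active and is inequivalent to the other logit kernels of layer $\ell$. Suppose it were equivalent to the kernel of a head in a layer $\ell_0<\ell$. By Lemma 6.2, $\Pi_h\Phi_\ell$ would be an affine function of $\Phi_{\ell_0}$. Then no head of layer $\ell-1$ would feed $h$, contrary to (R3).

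So $s_h$ is a new pattern. By (R1), the constant $1$ and the coordinates of $V_hu^\ell$ are linearly independent, so all of them are added. ∎

**Remark 6.4.** By Lemma 6.3 and Theorem 5.3, the hidden vectors that a regular transformer actually produces lie in no affine hyperplane. In particular, it has no collapsed head.

### 6.3 Assembling the Proof

**Theorem 6.5 (Formal version of Theorem 1.2).** *Suppose that*

- *$T$ is a regular transformer with $L$ layers,*
- *$T'$ is a transformer with $L'$ layers and no collapsed head, and*
- *for infinitely many $n$, we have $T(X)=T'(X)$ for all $X\in U^n$.*

*Then $L'\ge L$, and there is an injective map $h\mapsto h'$ from the heads of $T$ to the heads of $T'$ such that the following hold on inputs of every length.*

- **Part 1.** *If $h$ is in layer $\ell$, then $h'$ is in one of the layers $\ell,\dots,\ell+L'-L$. For every $X$ there are positive diagonal matrices $D_1,D_2$ with $P_{h'}(X)=D_1P_h(X)D_2$.*
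- **Part 2.** *There are $M_\ell,c_\ell$, independent of the input and the position, such that*
$$u_i^\ell=M_\ell\big(u_i'^{\,\ell},\dots,u_i'^{\,\ell+L'-L}\big)+c_\ell.$$
- **Part 3.** *Suppose the two models have the same depth, the same dimensions $d_\ell$ and the same total number of heads. Then every $M_\ell$ is invertible. If the image of $\Phi_\ell$ has nonempty interior, then $P_{h'}(X)=P_h(X)$ for all $X$ and all heads $h$ in layer $\ell$.*

*Proof.* Build the program of Lemma 6.3 for $T$. Then add the heads of $T'$ in layer order, using Lemma 6.1. The result is free, and both outputs are analytic functions on its state space $\Omega$. By Theorem 5.3, the two outputs agree on all of $\Omega$. Say that a head $h'$ of $T'$ *matches* $h$ if $C(h')=C(h)$.

We use two observations.

(i) If a function of $x$ and the head outputs of $T$ depends on $y_g$, then on $\Omega$ it depends on the channels $o_{g,q}$. Indeed, for $q\ge1$ its derivative in $o_{g,q}$ is its derivative in the $q$-th coordinate of $y_g$, divided by $o_{g,0}$.

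(ii) The vector $u'^{\,\ell}$ depends only on $x$ and on channels whose pattern is $C(g')$ for a head $g'$ of $T'$ below layer $\ell$. The same holds for the output of $T'$, with $\ell=L'+1$.

**Proof of Part 1.** Take a chain $h_1,\dots,h_L$ through $h$. By (i), the common output depends on a channel with pattern $C(h_L)$. By (ii), some head $h_L'$ matches $h_L$.

Suppose that $k\ge2$ and that $h_k'$ matches $h_k$. By Lemma 6.2, $\Pi_{h_k}u^k$ is an affine function of the hidden vector read by $h_k'$. Since $h_{k-1}$ feeds $h_k$, observation (i) shows that this hidden vector depends on a channel with pattern $C(h_{k-1})$. By (ii), some head $h'_{k-1}$ in a strictly earlier layer than $h'_k$ matches $h_{k-1}$.

We obtain heads $h'_1,\dots,h'_L$ in strictly increasing layers. Hence $L'\ge L$, and $h'=h'_\ell$ lies in the stated range. Distinct heads of $T$ have distinct patterns, so $h\mapsto h'$ is injective. Finally,
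$$s_{h'}(z,w)=s_h(z,w)+a(z)+b(w).\tag{6}$$
So $P_{h'}(X)$ arises from $P_h(X)$ by multiplying column $j$ by $e^{b(z_j)}$ and renormalizing the rows.

**Proof of Part 2.** For each head $h$ in layer $\ell$, Lemma 6.2 expresses $\Pi_hu^\ell$ as an affine function of the hidden vector read by $h'$. By (R2), these projections determine $u^\ell$ linearly. The resulting identity holds on $\Omega$, which contains the states of all inputs.

**Proof of Part 3.** Now $M_\ell$ is square, and (R1) forces it to be onto. The map $h\mapsto h'$ is a bijection, so $h'$ is the only head that matches $h$.

Let $W$ be the space of affine functions of $u^\ell$, and take $b$ from Eq. (6). The values of the channels $o_{h,q}$ lie in $W$. Since $M_\ell$ is invertible, the functions listed for $h'$ in Lemma 6.1 lie in $e^bW$.

Suppose $W\cap e^bW=\{0\}$. Then the forms $\lambda_{h',q}$ involve only the channels added for $h'$. So no hidden vector or output of $T'$ depends on the channels $o_{h,q}$. By (R3) and (i), however, these channels affect either the common output or some $\Pi_gu^{\ell+1}$, which is an affine function of $u'^{\,\ell+1}$. This is a contradiction.

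Hence $e^b\alpha(u^\ell)=\beta(u^\ell)$ for nonzero affine functions $\alpha,\beta$. Fixing $z$ in Eq. (6) shows that $b=b_0(\theta)+b_1(\theta)^\top u^\ell$. The identity
$$e^{b_0(\theta)+b_1(\theta)^\top u}\,\alpha(u)=\beta(u)$$
thus holds for all $\theta$ and for $u=\Phi_\ell(x,y)$ with $(x,y)$ in an open set. By analytic continuation it holds on the whole image of $\Phi_\ell$, and then for all $u\in\mathbb R^{d_\ell}$. A nonconstant exponential is not a rational function, so $b_1=0$. Then $e^{b_0(\theta)}=\beta/\alpha$ does not depend on $\theta$. So $b$ is constant, and $P_{h'}(X)=P_h(X)$. ∎

**Remark 6.6.** Outputs are analytic in $X$, so agreement on a subset of $U^n$ of positive measure is enough. Suppose training inputs have densities and unbounded lengths, and labels come from a regular teacher. Then Theorem 6.5 applies to every student without collapsed heads that has zero excess population risk, under squared loss or cross-entropy at all positions.

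## 7 Conclusion

The function computed by a regular softmax transformer determines each of its layers up to an affine map. Any student of the same depth that computes this function without collapsed heads must contain those layers linearly, whatever its width and its analytic token-wise maps. This gives a basis for comparing intermediate layers by linear maps, even across architectures. The next step is an effective version, with explicit bounds on the context length and accuracy that are needed.

## Appendix

**Roadmap.** Appendix A shows that regularity is generic. Appendix B treats students that agree with the teacher only approximately. Appendix C tests the hypotheses against examples, and Appendix D lists limitations.

## A Standard Decoders Are Regular

A standard decoder has $U=\mathbb R^d$ and $H$ heads of dimension $d/H$ in each layer. Its residual stream $r$ starts at $x$. Each sublayer reads $\mathsf N(r)=r/\sqrt{\epsilon_0+\|r\|^2/d}$ times a coordinatewise gain, where $\epsilon_0>0$. Attention adds $\sum_hO_hy_h$ to $r$. It uses $A_h(t)=Q_h^\top R(t)K_h$, where $R$ is the RoPE rotation and $R(0)=I$. Then an MLP with an analytic activation, gated or not, adds its output to $r$. The final output is a linear function of $\mathsf N(r)$, and may be a single scalar.

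**Lemma A.1.** *For all weights outside a set of measure zero, a standard decoder is regular, and the image of $\Phi_\ell$ has nonempty interior for every $\ell\in[L]$.*

*Proof.* It suffices that each of the following is nonzero, with derivatives taken at $(x,y)=0$:

- $\det(\partial\Phi_\ell/\partial x)$ and $\det(V_hV_h^\top)$;
- $A_h(0)$, $A_h(0)-A_g(0)$ for $g\ne h$, and $\det\sum_hA_h(0)$, within each layer;
- $A_h(0)\,\partial\Phi_\ell/\partial y_g$, for $h$ in layer $\ell$ and $g$ in layer $\ell-1$;
- $\partial\Phi_{L+1}/\partial y_g$, for $g$ in layer $L$.

These quantities are analytic in the weights, so one choice of weights that makes them nonzero is enough. Set the MLP outputs to zero and the gains to one. Let $Q_h=K_h=V_h$ select the $h$-th block of coordinates, let every entry of $O_h$ be one, and let the first output be the first coordinate of $\mathsf N(r)$. Then $\Phi_\ell=\mathsf N(x+\sum_gO_gy_g)$, with the sum over earlier heads. The derivative of $\mathsf N$ at $0$ is $\epsilon_0^{-1/2}I$, so all the listed quantities are nonzero. ∎

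## B Approximate Agreement

We use three known facts.

- For any family of analytic functions on an open set, and any compact subset, some finite subfamily has the same common zeros on that subset. This follows from the Noetherian property of [Fri67], after covering the subset by finitely many cubes.
- If an analytic function $G$ has a nonempty zero set $Z$, then on each compact set $\operatorname{dist}(\cdot,Z)\le C|G|^\alpha$ for some $C,\alpha>0$ [Łoj65].
- If every logit in a row changes by at most $\delta$, then every softmax entry changes by a factor between $e^{-2\delta}$ and $e^{2\delta}$ [AS25, Lemma B.1].

**Theorem B.1.** *Suppose that*

- *$T$ is regular with $L$ layers;*
- *$T'_\psi$ is a family of $L$-layer transformers with fixed sizes and frequencies, whose maps and matrices are jointly analytic in their arguments and in a parameter $\psi$ from an open set $\Psi\subseteq\mathbb R^q$;*
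- *no $T'_\psi$ has a collapsed head; and*
- *$\Theta\subset\Psi$ and $\mathcal K\subset U$ are compact.*

*Then there are finitely many inputs $X_1,\dots,X_N$ and constants $C,\alpha>0$ with the following property. Let $G(\psi)=\sum_k\|T'_\psi(X_k)-T(X_k)\|^2$. For every $\psi\in\Theta$ there are $M_\ell,c_\ell$ such that*
$$\|u_i^\ell-M_\ell u_i'^{\,\ell}-c_\ell\|\le C\,G(\psi)^\alpha$$
*at every layer and position of every input with tokens in $\mathcal K$, whatever its length.*

*Proof.* Choose $\rho>0$ so that the closed $\rho$-neighborhood $\Theta^+$ of $\Theta$ lies in $\Psi$. By the first fact, we can choose the inputs so that $G(\psi)=0$ implies $T'_\psi=T$ for $\psi\in\Theta^+$. Let $Z$ be the zero set of $G$ in $\Psi$.

Head outputs are convex combinations of values. By induction on layers, all hidden vectors are therefore bounded, uniformly over $\psi\in\Theta^+$ and inputs with tokens in $\mathcal K$. By the third fact, a change of $\delta$ in the logits moves a row of attention weights by at most $e^{2\delta}-1$ in $\ell_1$ norm. The same induction then shows that $u_i'^{\,\ell}$ is Lipschitz in $\psi\in\Theta^+$, with a constant independent of the length.

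For $\psi^*\in Z\cap\Theta^+$, Theorem 6.5 gives exact affine maps. We claim that their coefficients can be bounded independently of $\psi^*$. By Remark 6.4, the vectors $u_a$ in Eq. (5) can be taken from fixed inputs. A linear map determined by $T$ recovers $u-u_0$ from finitely many left sides of Eq. (5) and its transposed version. The coefficients on the right sides are bounded on $\Theta^+$, which proves the claim.

Now let $\psi\in\Theta$. If $\operatorname{dist}(\psi,Z)<\rho$, use the affine maps of a nearest zero $\psi^*$. The error is $O(\|\psi-\psi^*\|)$, which is $O(G(\psi)^\alpha)$ by the second fact. The remaining $\psi\in\Theta$ form a compact set on which $G$ is bounded away from zero. For these, take $M_\ell=0$ and $c_\ell=0$, and enlarge $C$. ∎

## C The Role of the Hypotheses

The first two examples use $U=\mathbb R$ and constant matrices $A_h$. Each teacher has two layers with one head each, whose outputs we call $y_1$ and $y_2$.

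### C.1 Collapsed Heads

Use the full mask. Let $u^1=x$ and $u^2=x+y_1$, let all $A_h$ and $V_h$ equal $1$, and let the output be $y_2$. This teacher is regular.

The student copies the first head and adds a uniform head, which computes the mean $m$ of the tokens. Its second hidden vector is $u'^{\,2}=(e^mu^2,e^{-m}u^2)$. It uses the first coordinate as query, and the second as key and value. Since $m$ is the same at all positions, the logits equal those of the teacher. Multiplying the head output by $e^m$ recovers $y_2$.

At the first position of the input $(0,2t)$, we have $u^2=t$ and $u'^{\,2}=(te^t,te^{-t})$. The former is not an affine function of the latter. So a single collapsed head can break Part 2 of Theorem 6.5.

### C.2 Bounded Lengths and Finite Vocabularies

Fix $n$ and use either mask. Let $u^1$ consist of the first $2n$ positive powers of $x$, with $A=V=I$. Write $y_1=(m_1,\dots,m_{2n})$ and $m_0=1$. Let $u^2=m_1$, with $A=V=1$, and let the output be
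$$y_2\cdot\det[m_{a+b}]_{a,b=0}^n.$$
This teacher is regular.

On an input with at most $n$ distinct tokens, the $m_k$ are moments of a measure with at most $n$ atoms, so the determinant vanishes. A one-layer student with output zero agrees with the teacher on all such inputs. Thus no fixed length and no fixed finite vocabulary suffices for all regular teachers.

### C.3 Column Scaling

A wider student can add any analytic function $b(u_j)$ to the logits of a head. It uses the values $e^{-b(u_j)}(1,V_hu_j)$ and then divides by the first output coordinate. When $b$ is bounded, that coordinate stays in a compact interval of positive numbers. This preserves the function and rescales the columns of the attention matrix, which explains the scaling in Part 1. The division is analytic only where the denominator is nonzero, so this example lies slightly outside Definition 1.1.

## D Limitations

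Our results require continuous tokens, such as soft prompts, patches or in-context regression examples. They do not show that agreement on natural text is enough. They also require analytic token-wise maps, which excludes ReLU.

Appendix C.1 shows that collapsed heads must be excluded under the full mask, but we do not know whether this is necessary under the causal mask. We do not treat the full mask together with RoPE. Finally, the test inputs and constants in Theorem B.1 are not effective.
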